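# Spatial Scan Statistics: Exact Answers over a Sliding Window

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A surveillance system has to update its most anomalous region as new observations arrive. For the Kulldorff scan statistic over all disks, the standard exact method spends $O(n^3)$ time on each window of $n$ points. We show that on statistical data the exact optimum can be maintained in sublinear amortized time.

We assume that locations are drawn independently from an arbitrary fixed distribution, and that each point is independently a case with a probability bounded away from 0 and 1. This probability, the risk, may depend on place and time in any way. With high probability, our algorithm reports an optimal disk after every arrival. It takes $n^{1/2+o(1)}$ amortized time if the risk is steady in time, and $n^{3/4+o(1)}$ however the risk changes. It is not told which case holds. For halfplanes the bounds are $n^{o(1)}$ and $n^{1/4+o(1)}$, and for halfspaces in fixed dimension $d$ they are $n^{d/2-1+o(1)}$ and $n^{d/2-3/4+o(1)}$.

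The same bounds hold for linear discrepancy. For bichromatic discrepancy over halfspaces, lowering the steady-risk exponent would break the worst-case $n^d$ barrier.

**Categories and Subject Descriptors:** G.3 Probability and Statistics; F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Kulldorff Scan Statistic, Discrepancy, Sliding Windows, Isolation Lemma

## 1. INTRODUCTION

The spatial scan statistic [11] gives each region a likelihood ratio and reports the region with the largest one. In prospective surveillance [12] this search is repeated as data come in, so its cost determines how often a system can look at its data.

Agarwal *et al.* [1] studied exact and approximate scans over rectangles, and asked whether streaming could bring such methods to massive data. They showed that good relative approximations to linear discrepancy need linear memory. That result does not say how much *time* an arrival must cost when the data can be stored. We study this question for disks, which were the regions originally proposed, and for halfspaces.

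An exact scan over halfspaces in $\mathbb R^d$ takes $O(n^d)$ time [9], and disks correspond to $d=3$. Munteanu *et al.* [16] show that this is optimal in the worst case under the affine degeneracy conjecture. Dobkin *et al.* [9] and de Berg [5] maintain halfplane discrepancy against the area measure in near-linear time per update. Neill and Moore [17] speed up grid scans by pruning, with a gain that depends on the data. Matheny and Phillips [13] approximate one window to additive error $\epsilon n$ in time about $n+\epsilon^{-d}$. At the level of sampling error, $\epsilon=n^{-1/2}$, this is $n^{d/2}$.

We show that under steady risk, essentially the same time suffices to solve $n$ consecutive windows, online and exactly.

### 1.1 Our Contribution

The terms in the following statement are defined in Section 2.

**THEOREM 1.1.** *Fix $d\ge2$, $\eta\in(0,1/2)$ and $c>0$. Consider a linear family of ranges of dimension $d$, scored by the Kulldorff statistic or by a linear discrepancy. Let the locations $p_1,p_2,\dots$ be independent with a common distribution $\mu$. Given the locations, let point $t$ be a case independently with probability $\pi_t(p_t)$, where*
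$$\eta\le\pi_t(p)\le1-\eta,\qquad |\pi_{t+n}(p)-\pi_t(p)|\le V\le 1$$
*for all $t$ and $p$. There is a randomized online algorithm, which is not given $\mu$, $\pi$ or $V$, with the following guarantee. With probability at least $1-n^{-c}$, it reports an optimal range for the latest $n$ points at every time $t=n,\dots,2n$, in total time*
$$n^{d/2+o(1)}\,(1+V\sqrt n)^{1/2}.$$

A longer stream is handled by restarting every $n$ arrivals. The amortized costs per arrival, up to factors $n^{o(1)}$, are as follows.

| Ranges | Recomputation | Steady risk ($V=0$) | Any risk ($V=1$) |
|---|---|---|---|
| Halfplanes | $n^2$ | $1$ | $n^{1/4}$ |
| Disks | $n^3$ | $n^{1/2}$ | $n^{3/4}$ |
| Halfspaces in $\mathbb R^d$ | $n^d$ | $n^{d/2-1}$ | $n^{d/2-3/4}$ |

Our contributions are these:

- We prove that the optimum visits few places. All ranges that come within $\Delta$ of optimal at some time lie in $(1+V\sqrt n)n^{o(1)}$ balls of radius $\Delta^2n^{o(1)}$ in symmetric difference (Sections 3 and 4).
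- We show that the number of search cells meeting these balls grows only with the square root of the number of balls (Section 5).
- We give a lazy best-first search that pays only for those cells (Section 6).
- We prove a matching conditional lower bound for bichromatic discrepancy under steady risk (Section 7).

Section 3 is in the tradition of isolation lemmas [15, 4] and of the stability of almost-minimizers [7]. Grill *et al.* [10] use the scarcity of near-maxima to optimize a Brownian path. Sampling at decreasing rates down a hierarchy of cells is an idea from [13], and our tournaments resemble kinetic ones [3].

The results are asymptotic, the $o(1)$ terms decay slowly, and we report no experiments. The algorithm stores the window, so it is consistent with the space bounds of [1]. It does not cover rectangles. We do not claim optimality when $V\gg n^{-1/2}$.

## 2. PRELIMINARIES

Point $t$ has a location $p_t\in\mathbb R^d$ and a label $x_t\in\{0,1\}$, where 1 means a case. The *window* at time $t$ consists of points $t-n+1,\dots,t$. For a set $A$, let $b_t(A)$ be the number of window points in $A$ and $m_t(A)$ the number of cases among them. Put $v_t(A)=(m_t(A),b_t(A))$ and $M_t=m_t(\mathbb R^d)$.

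Write $y=m/b$ and $y'=(M-m)/(n-b)$. The *Kulldorff statistic* is
$$D(m,b,M)=b\,\varphi(y)+(n-b)\,\varphi(y')-n\,\varphi(M/n)\tag{2.1}$$
if $0<b<n$ and $y>y'$, and is 0 otherwise. The choice $\varphi(y)=y\ln y$ gives $M$ times the function used in [1]. The choice $\varphi(y)=y\ln y+(1-y)\ln(1-y)$ gives the Bernoulli version. We allow both, and impose no minimum support.

A *linear discrepancy* is $\alpha m+\beta b$ or $\alpha m/M+\beta b/n$, with constants $\alpha\neq0$ and $\beta$. Bichromatic discrepancy is $2m-b$.

**PROBLEM 2.1 (SLIDING WINDOW SCAN).** *After each arrival, report a range of maximum score on the current window.*

We work on a real RAM that evaluates logarithms and square roots in constant time.

**Ranges.** For $z\in\mathbb R^{d+1}$ let $R_z=\{p:\langle z,(1,p)\rangle\ge0\}$. In a *linear family*, $z$ varies over a union of open facets of the unit ball of $\ell_1^{d+1}$. Each facet is a $d$-simplex. Taking all facets gives halfspaces. Lifting a planar point $p$ to $(p,\|p\|^2)$ and taking the facets with $z_3<0$ gives disks.

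Any subset of a finite set that is cut out by a range is cut out by an open set of parameters. We may therefore ignore any set of parameters of measure zero. In particular, the complements of the ranges form a linear family.

The *mass* of a set $A$ is $n\mu(A)$. The distance $\rho(R,R')$ is the mass of $R\triangle R'$.

**Regular scores.** Let $\Omega$ be the convex set given by $0\le m\le b$, $0\le M-m\le n-b$ and $\eta/2\le M/n\le1-\eta/2$. A score on $\Omega$ is *regular* if it has the form
$$g(m,b,M)=\alpha m+\beta b+\lambda\,\psi(m/\lambda,\,b/\lambda,\,M/n),\qquad 1\le\lambda\le n,$$
and the following hold for a constant $\kappa\geq 1$:

- $|\alpha|$, $|\beta|$ and the first and second derivatives of $\psi$ are bounded by $\kappa$;
- $\psi=0$ when $b\ge2\lambda$;
- $|\partial g/\partial m|\ge1/\kappa$.

Linear discrepancies are regular with $\lambda=n$, after scaling. Section 6.4 reduces the Kulldorff statistic to regular scores. We write $g_t(R)=g(v_t(R),M_t)$. A range is *$\Delta$-good* at time $t$ if its score is within $\Delta$ of the maximum.

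**Conventions.** Set
$$\Lambda=\log_2n,\qquad r=2^{\lceil\Lambda^{2/3}\rceil},\qquad \ell=2^{\lceil\Lambda^{1/2}\rceil},\qquad J=1+V\sqrt n.$$
We assume that $n$ is large, so $r$ exceeds every fixed power of $\Lambda$. The letter $C$ denotes varying constants that depend on $d,\eta,\kappa,c$. *High probability* means $1-n^{-c}$ for any prescribed $c$. Define
$$a(w,\tau)=\sqrt{w\tau\Lambda/n}+\Lambda+Vw\tau/n .$$
This function increases with $w$, the ratio $a(w,\tau)/w$ decreases with $w$, and $a(w,\tau)\le C(w\tau/n+\Lambda)$.

**LEMMA 2.2.** *With high probability, the following hold for every Boolean combination $A$ of a bounded number of halfspaces.*

1. *For each interval $I\subseteq[1,2n]$, the number $N$ of $t\in I$ with $p_t\in A$ satisfies $N\le C(|I|\mu(A)+\Lambda)$ and $|I|\mu(A)\le C(N+\Lambda)$.*
2. *If $A$ has mass at most $w$ and $n\le s\le t\le2n$, then $\|v_t(A)-v_s(A)\|\le Ca(w,t-s)$.*
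3. *If $n\le t\le 2n$ and $b_t(A)\ge r/4$, then $m_t(A)/b_t(A)\in[\eta/2,1-\eta/2]$.*

PROOF. These sets have bounded VC dimension. Part 1 is the relative VC inequality [6], with a union bound over $I$. The sets have $n^{O(1)}$ traces on the $2n$ locations, so part 3 follows from Hoeffding's inequality and a union bound.

For part 2, condition on the unordered pairs $\{p_u,p_{u-n}\}$ for $n<u\le2n$. The orders within the pairs are independent fair coins. Hence $v_t(A)-v_s(A)$ is a sum of independent bounded terms, one for each $u\in(s,t]$. A term vanishes unless its pair meets $A$, and its mean has norm at most $V$. By part 1, at most $C(w(t-s)/n+\Lambda)$ pairs meet $A$. Apply Hoeffding's inequality and a union bound over traces and times. □

From Section 4 on, we assume these conclusions.

## 3. AN ISOLATION LEMMA

This section uses no geometry. Let $X_1,\dots,X_n$ be independent Bernoulli variables with means in $[\eta,1-\eta]$. Let $\mathcal F$ be a family of $n^{O(1)}$ subsets of $[n]$, with arbitrary fixed offsets $c_A$. Write $X(A)=\sum_{p\in A}X_p$ and $S_X(A)=X(A)+c_A$. In this section "good" refers to $S_X$, and distance means $|A\triangle B|$.

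We first construct, for each set, a small perturbation that favors it.

**LEMMA 3.1.** *For $w\ge1$ there are vectors $h_A\in\mathbb R^n$, $A\in\mathcal F$, that are nonnegative on $A$ and nonpositive off $A$, such that $\|h_A\|_\infty\le2/w$, $\|h_A\|_1\le C\Lambda^2$, and*
$$\langle h_A-h_B,\mathbf 1_A-\mathbf 1_B\rangle\ge1/15\quad\text{whenever }|A\triangle B|>w.$$

PROOF. Let $s$ run through $w,2w,4w,\dots$, up to the first value that is at least $n$. Let $q_A^s$ be the distribution on $\mathcal F$ with $q_A^s(F)$ proportional to $e^{-|A\triangle F|/s}$. Define
$$h_A=\sum_s\frac1s\,\mathbb E_{F\sim q_A^s}[\mathbf 1_A-\mathbf 1_F].$$
The signs and the bound on $\|h_A\|_\infty$ are immediate. The normalizing sum of $q_A^s$ is at least 1. So $\mathbb E|A\triangle F|/s$ is at most the entropy of $q_A^s$, which is at most $\ln|\mathcal F|$. This bounds $\|h_A\|_1$.

Choose $s$ with $s/2<|A\triangle B|\le s$. Then $q_B^s\ge e^{-2}q_A^s$. For $p\in A\setminus B$,
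$$h_A(p)-h_B(p)\ge\frac{q_A^s(p\notin F)+q_B^s(p\in F)}s\ge\frac{e^{-2}}s .$$
The case $p\in B\setminus A$ is symmetric. Summing over $A\triangle B$ gives at least $e^{-2}/2>1/15$. □

**LEMMA 3.2.** *Let $\Delta\ge\Lambda^4$. With probability $1-n^{-\omega(1)}$, the $\Delta$-good sets are covered by $\ell$ balls of radius $r\Delta^2$ with centers in $\mathcal F$.*

PROOF. It suffices to rule out $\ell$ good sets at pairwise distances above $r\Delta^2$. Put $j=\lceil\Lambda^{0.6}\rceil$ and $w=\Lambda^{6j}\Delta^2$.

*Clustering.* We use exponential shifts, as in [14]. Give each $F\in\mathcal F$ an independent exponential variable $\delta_F$ of mean $4w$. Assign $A$ to the $F$ that maximizes $\delta_F-|A\triangle F|$. Keep $A$ if this $F$ wins by more than $w$ and $\delta_F\le4w\ln(8|\mathcal F|)$.

By memorylessness, $A$ is kept with probability at least $e^{-1/4}-1/8>1/2$. By the triangle inequality, kept sets in different clusters are more than $w$ apart. A set is within $\delta_F$ of its center, so clusters have diameter at most $Cw\Lambda\le r\Delta^2$.

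Suppose that there are $\ell$ good sets at pairwise distances above $r\Delta^2$. Then with probability at least $1/3$, at least $L=\ell/4$ of them are kept, and these lie in different clusters.

Now fix a clustering and discard the sets that were not kept. Let $N_X(\Gamma)$ be the number of clusters containing a set that is $\Gamma$-good in the remaining family. It suffices to prove $\Pr[N_X(\Delta)\ge L]=n^{-\omega(1)}$. We will show that, for $\Delta\le\Gamma\le\Lambda^{3j-3}\Delta$,
$$L\Pr[N_X(\Gamma)\ge L]\le2\Pr[N_X(\Lambda^3\Gamma)\ge L]+e^{-\Omega(\Lambda^2)}.\tag{3.1}$$
Applying this $j$ times gives the bound $(2/L)^j+e^{-\Omega(\Lambda^2)}=n^{-\omega(1)}$.

*Shifting.* Put $f_A=100\Gamma h_A$. Then
$$\|f_A\|_\infty\le\eta/2,\qquad\|f_A\|_1\le C\Gamma\Lambda^2,\qquad\|f_A\|_2^2\le C\Gamma^2\Lambda^2/w\le C\Lambda^{-4}.$$
Let $Q_A$ be the product law with means $\mathbb EX+f_A$. Its log-likelihood ratio against the law of $X$ is a sum of independent terms. Term $p$ has size at most $C|f_A(p)|$ and $Q_A$-mean at most $Cf_A(p)^2$. Hoeffding's inequality therefore gives, for every set $G$ of outcomes,
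$$Q_A(G)\le2\Pr[X\in G]+e^{-\Omega(\Lambda^4)}.\tag{3.2}$$

Couple $Y\sim Q_A$ to $X$ coordinatewise, with $Y\ge X$ on $A$ and $Y\le X$ off $A$. By Bernstein's inequality, except with probability $e^{-\Omega(\Lambda^2)}$,
$$|Y(B)-X(B)-f_A(B)|\le\Gamma\quad\text{for all }B\in\mathcal F.\tag{3.3}$$

Call $A$ a *winner* if it has the best score in its cluster, with ties broken by a fixed order. Let $E_A$ be the event that $A$ is a $\Gamma$-good winner for $X$ and $N_X(\Gamma)\ge L$. Let $G_A$ be the set of outcomes $Y$ such that:

1. $A$ is a winner for $Y$;
2. $S_Y(A)-f_A(A)\ge S_Y(B)-f_A(B)-3\Gamma$ for every kept $B$;
3. $N_Y(\Lambda^3\Gamma)\ge L$.

If $E_A$ and (3.3) hold, then $Y\in G_A$. Condition 1 holds because the coupling cannot decrease $S(A)-S(B)$ for any $B$. Condition 2 follows from (3.3). Condition 3 holds because no score moves by more than $C\Gamma\Lambda^2$.

*The sets $G_A$ are disjoint.* Within one cluster this follows from condition 1. If $A$ and $B$ are in different clusters and $Y\in G_A\cap G_B$, then adding the two instances of condition 2 gives
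$$\langle f_A-f_B,\mathbf 1_A-\mathbf 1_B\rangle\le6\Gamma.$$
By Lemma 3.1 the left side is at least $100\Gamma/15$, a contradiction.

Finally, $\sum_A\Pr[E_A]\ge L\Pr[N_X(\Gamma)\ge L]$. Summing (3.2) with $G=G_A$, and using disjointness and condition 3, proves (3.1). □

## 4. THE MOVEMENT OF THE OPTIMUM

Fix a regular score $g$. Although scores change at every step, the difference between two nearby ranges changes slowly.

**LEMMA 4.1.** *If $\rho(R,R')\le w$ and $n\le s\le t\le2n$, then*
$$\bigl|(g_t(R)-g_t(R'))-(g_s(R)-g_s(R'))\bigr|\le Ca(w,t-s).$$

PROOF. Write $a(\cdot)$ for $a(\cdot,t-s)$ and put $W=w+\Lambda$, so that $a(W)\le Ca(w)$. Let $e,e',e_M$ be the changes in $v(R),v(R'),M$ from time $s$ to time $t$. By Lemma 2.2, $\|e-e'\|\le Ca(w)$ and $|e_M|\le Ca(n)$.

Interpolate linearly between the two times. This gives points $u,u'\in\Omega$, for $R$ and $R'$, that have the same $M$ and satisfy $\|u-u'\|\le CW$. The derivative of $g(u)-g(u')$ along the interpolation is
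$$\nabla_vg(u')\cdot(e-e')+(\nabla_vg(u)-\nabla_vg(u'))\cdot e+(\partial_Mg(u)-\partial_Mg(u'))\,e_M .$$
The first term is at most $Ca(w)$ in absolute value. The third is at most $C(W/n)a(n)\le Ca(W)$.

The second term vanishes unless $u$ or $u'$ has $b<2\lambda$. In that case $R$ has mass at most $C(\lambda+W)$, so the term is at most
$$C\min(1,W/\lambda)\,a(\lambda+W)\le Ca(W).\qquad\square$$

Divide the times $n,\dots,2n$ into $O(r^5J)$ *stretches* of length at most $\tau=n/(r^5J)$.

**THEOREM 4.2.** *With high probability the following holds for every stretch and every $\Delta\ge r$. The ranges that are $\Delta$-good at some time in the stretch are covered by $2^{O(\Lambda^{5/6})}$ balls of $\rho$-radius $Cr^4\Delta^2$.*

PROOF. Let $s$ be the first time of the stretch. In this proof, balls are taken in the distance $b_s(R\triangle R')$. Assume that $g$ increases with $m$; otherwise exchange the two labels.

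We first transfer Lemma 3.2 to $g$. Condition on the locations, and fix a ball $\mathcal B$, a value of $M$ and a level $u$. Let $\theta(b)$ be the largest integer $m$ with $(m,b,M)\in\Omega$ and $g(m,b,M)\le u$, or 0 if there is none. Apply Lemma 3.2 to the traces of $\mathcal B$ on the window at time $s$, with offsets $-\theta(b_s(R))$.

Take a union bound over the $n^{O(1)}$ choices of $s$, $\mathcal B$, $M$, integer gaps up to $n$, and values $u$ that $g$ takes at integer points. We may then use $M=M_s$ and $u=\max_{\mathcal B}g_s$. For these values, $m_s(R)-\theta(b_s(R))\le0$ throughout $\mathcal B$. The same quantity is at least $-\kappa\Gamma$ whenever $g_s(R)\ge u-\Gamma$. Thus, for $r\le\Gamma\le\sqrt n$:

> (∗) The ranges of $\mathcal B$ with $g_s\ge\max_{\mathcal B}g_s-\Gamma$ are covered by $\ell$ balls of radius $Cr\Gamma^2$.

Now suppose that the ranges in the theorem are covered by balls of radius $W$, where $r^4\Delta^2\le W\le n$. Let $\mathcal B$ be one of these balls. Its $\rho$-diameter is at most $CW$. Since $W\ge r^6$ and $VW/J\le\sqrt W$,
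$$Ca(CW,\tau)\le\sqrt W/r^2.$$
Let $R\in\mathcal B$ be $\Delta$-good at some time in the stretch. Apply Lemma 4.1 to $R$ and a maximizer of $g_s$ in $\mathcal B$. It gives
$$g_s(R)\ge\max_{\mathcal B}g_s-\Delta-\sqrt W/r^2\ge\max_{\mathcal B}g_s-2\sqrt W/r^2.$$
By (∗), we can replace $\mathcal B$ by $\ell$ balls of radius $CW/r^3\le W/r$.

Start from one ball of radius $n$. After at most $\Lambda^{1/3}$ rounds, the radius is below $r^4\Delta^2$ and there are at most $\ell^{\Lambda^{1/3}}$ balls. Lemma 2.2 converts the radius to $\rho$. □

Put $K=2^{\lceil\Lambda^{0.9}\rceil}=n^{o(1)}$.

**COROLLARY 4.3.** *With high probability, at each time the $r^2$-good ranges have at most $K$ distinct count vectors.*

PROOF. Each of the $2^{O(\Lambda^{5/6})}$ balls contributes $r^{O(1)}$ vectors. □

## 5. A HIERARCHY OF CELLS

Each point $p$ defines a hyperplane $\langle z,(1,p)\rangle=0$ in parameter space. It *crosses* an open simplex $\sigma$ if this linear form takes both signs on $\sigma$. It *covers* $\sigma$ if the form is positive on $\sigma$. We say that $R_z$ lies in $\sigma$ when $z\in\sigma$. Two ranges in $\sigma$ differ only on points that cross $\sigma$.

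Let $w_i=n/r^i$, and let $T$ be the first index with $w_T\le r$. Then $w_T>1$ and $T\le\Lambda^{1/3}$. Let $P_i=\{p_1,\dots,p_{r^i}\}$.

The cells of depth 0 are the facets that define the family. For a cell $\sigma$ of depth $i<T$, cut $\sigma$ by the hyperplanes of $P_{i+1}$ into convex *pieces*. The children of $\sigma$ are the open simplices of the barycentric subdivisions of these pieces, one for each flag (maximal chain of faces). The algorithm will construct only part of this hierarchy.

**LEMMA 5.1.** *The points crossing a cell of depth $i$ form a set of mass at most $C\Lambda w_i$. For $k\ge i$, at most $C\Lambda w_i/w_k$ points of $P_k$ cross the cell. It has at most $C(r\Lambda)^d$ children.*

PROOF. The crossing points form a Boolean combination of $2d+2$ halfspaces. For $i\ge1$ this set contains no point of $P_i$, and for $i=0$ the mass bound is trivial. The first two claims now follow from Lemma 2.2(1). An arrangement of $s$ hyperplanes has $O(s^d)$ flags, which gives the third. □

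The next lemma is the source of the square root in Theorem 1.1. It uses a theorem of Aronov, Matoušek and Sharir [2]: in an arrangement of $s$ hyperplanes in $\mathbb R^d$, the sum over all cells of the squared number of faces is $O(s^d\log^{\lfloor d/2\rfloor-1}s)$. We combine this with the sampling method of Clarkson and Shor [8].

**LEMMA 5.2.** *Given $H$ balls of $\rho$-radius $W$, the number of cells of depth $i$ that contain a range from one of the balls is at most*
$$n^{o(1)}\sqrt H\,(n/w_i)^{d/2}\max(1,W/w_i)^{d/2}.$$

PROOF. Let $H_\sigma$ be the number of balls that meet $\sigma$. We claim that if $\sigma$ has depth $j$ and $W\le w_{j+1}$, then
$$\sum_{\sigma'\text{ child of }\sigma}\sqrt{H_{\sigma'}}\le\Lambda^Cr^{d/2}\sqrt{H_\sigma}.\tag{5.1}$$
Without the condition on $W$, Lemma 5.1 gives the same bound with $r^d$ in place of $r^{d/2}$. Multiply these bounds over $j<i$. The weaker one is needed at most $1+\log_r\max(1,W/w_i)$ times, and $\Lambda^{CT}r^{d/2}=n^{o(1)}$. So (5.1) implies the lemma.

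To prove (5.1), choose for each ball meeting $\sigma$ one piece that it meets, and call this its *home*. By Lemma 2.2, any piece that the ball meets is separated from its home by at most $\nu=C\Lambda$ hyperplanes of $P_{j+1}$. For a piece $Q$, let $H_Q$ count the balls whose homes are separated from $Q$ by at most $\nu$ hyperplanes. Then $H_{\sigma'}\le H_Q$ for each child $\sigma'\subseteq Q$.

Translate the $s\le Cr\Lambda$ hyperplanes slightly into general position. Each piece survives with the same sign vector. Its normal fan is refined, so its number of flags does not decrease. Each piece now has $d!$ flags per vertex. The left side of (5.1) is therefore at most
$$d!\sum_{(Q,u)}\sqrt{H_Q},$$
where the sum is over pieces $Q$ and their vertices $u$.

Keep each hyperplane independently with probability $1/(\nu+1)$, and always keep the facets of $\sigma$. For each cell $F$ of the sampled arrangement in $\sigma$, let $n_F$ be the number of balls with home in $F$. Let $Y_u$ be the sum of $n_F$ over the sampled cells $F$ that have $u$ as a vertex.

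Fix $(Q,u)$ and a ball counted by $H_Q$. With probability at least $(\nu+1)^{-d}/e$, all hyperplanes through $u$ are kept and no other hyperplane separating the home from $Q$ is kept. The ball is then counted by $Y_u$. If $Y\le H_Q$ is the number of these balls that are counted, then $\sqrt{Y_u}\ge Y/\sqrt{H_Q}$. Hence
$$\mathbb E\sqrt{Y_u}\ge(\nu+1)^{-d}\sqrt{H_Q}/e.$$

Each vertex lies on at most $2^d$ pieces, so it remains to bound $\sum_u\sqrt{Y_u}$. Let $|F|$ be the number of vertices of $F$. By Cauchy–Schwarz and [2],
$$\sum_u\sqrt{Y_u}\le\sum_F|F|\sqrt{n_F}\le\Bigl(\sum_F|F|^2\Bigr)^{1/2}\sqrt{H_\sigma}\le\Lambda^Cr^{d/2}\sqrt{H_\sigma}.\qquad\square$$

## 6. THE SLIDING WINDOW ALGORITHM

We describe an algorithm **Lazy-Scan** for a regular score $g$. It keeps one structure for each *level* $k=0,\dots,T$, and level $k$ works to precision about $w_k$.

Initially the cells of depth 0 are *listed*. A listed cell of depth $k<T$ is *open* until it is *expanded*, at which point its children are listed. Cells are never unlisted. Thus every range lies in an open cell or in a listed cell of depth $T$.

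The *level-$k$ tree* consists of the listed cells of depth $k$, their ancestors, and a root of depth $-1$. Every point is considered to cross this root.

### 6.1 Estimating Counts

Give each point an independent uniform priority $U\in[0,1]$. At level $k$, a node of depth $i\ge0$ stores the window points that cross it and satisfy
$$U\le\gamma_{i,k}:=\min(1,\,rw_i/w_k^2).$$
The root uses rate 1. The rates do not increase with depth, so a node's sample can be extracted from its parent's. A node also stores the points of $P_k$ that cross it, which are used to construct children.

Each non-root node has an *increment*. This is the count vector of the points in its parent's sample that cover it, divided by the parent's rate. The sum of the increments on the path to $\sigma$ estimates the count vector of the points that cover $\sigma$. Project this sum onto the slice $M=M_t$ of $\Omega$, evaluate $g$, and call the result $\hat g_t(\sigma)$. At level $T$ all rates are 1, so the increments are exact.

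**LEMMA 6.1.** *With high probability, the following hold for all cells and times. If $R$ lies in a cell $\sigma$ of depth $k$, the level-$k$ estimate satisfies $|\hat g_t(\sigma)-g_t(R)|\le C\Lambda w_k$. Also, at most*
$$n^{o(1)}\min(w_i,\,w_i^2/w_k^2)\tag{6.1}$$
*points ever belong to the level-$k$ sample of a node of depth $i$.*

PROOF. Condition on the stream. This fixes the hierarchy, which has $n^{O(1)}$ cells. At most $C\Lambda w_i$ stream points cross a cell of depth $i$, so a Chernoff bound gives (6.1).

If $\gamma_{i,k}<1$, Bernstein's inequality bounds the error of an increment by
$$C\Bigl(\Lambda\sqrt{w_i/\gamma_{i,k}}+\Lambda/\gamma_{i,k}\Bigr)\le C\Lambda w_k/\sqrt r.$$
The errors along a path therefore total at most $w_k$. The points that cross $\sigma$ contribute at most $C\Lambda w_k$ more, and $g$ is Lipschitz. A union bound finishes the proof. □

### 6.2 Tournaments

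At a level $k<T$, each node stores a *champion*: an open cell of depth $k$ below it, if there is one. An open cell of depth $k$ is its own champion. To *recompute* a node, choose among its children's champions one with the largest current estimate.

At level $T$, each node $\sigma$ stores up to $K$ distinct *relative vectors*, each with a range that attains it. The relative vector of a range in $\sigma$ counts only the window points that cross $\sigma$.

- A cell of depth $T$ is crossed by at most $C\Lambda r$ points. It stores all its relative vectors, which are found by constructing the arrangement.
- To recompute any other node, shift its children's lists by their increments, remove duplicates, and keep the $K$ vectors whose ranges currently score highest.

A recomputation takes $n^{o(1)}$ time. Recomputations are done from the bottom up, according to these rules:

1. A node of depth $i\ge0$ at level $k$ is recomputed every $\lceil w_kr^i\rceil$ steps. Roots are recomputed at every step.
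2. A node is recomputed when its subtree gains a listed cell or loses an open one.
3. At level $T$, a node is recomputed when a point that crosses it enters or leaves the window.

By rule 3, each stored relative vector remains that of its stored range. For a level $k<T$ whose root has champion $\sigma_k$, put $u_k=\hat g_t(\sigma_k)+rw_k$.

**LEMMA 6.2.** *Every range in an open cell of depth $k$ has score at most $u_k$. Every range in $\sigma_k$ has score at least $u_k-2rw_k$.*

PROOF. Ranges below a node of depth $i$ are within distance $C\Lambda w_i$ of each other. By Lemma 4.1, their score differences change by at most $C\Lambda w_k$ in $\lceil w_kr^i\rceil$ steps. Choosing a champion by its estimate loses at most another $C\Lambda w_k$. By rule 2, the open cells below the node have not changed since it was recomputed.

By induction up the tree, $\hat g_t(\sigma_k)$ falls short of the score of any range in an open cell of depth $k$ by at most $CT\Lambda w_k\le rw_k$. The second claim follows from Lemma 6.1. □

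**LEMMA 6.3.** *If $R$ is $r$-good at time $t$ and lies in a listed cell of depth $T$, then $v_t(R)$ is in the root list of level $T$.*

PROOF. Let $\alpha_{-1},\alpha_0,\dots,\alpha_T$ be the path to that cell. Let $s_{-1}$ be the moment of the latest recomputation of the root. Let $s_i$ be the moment of the last recomputation of $\alpha_i$ before $s_{i-1}$.

Rules 2 and 3 trigger recomputations along the entire path to the root. Hence the cell of $R$ was listed by $s_i$, and no point crossing $\alpha_i$ has entered or left since $s_i$. By rule 1, at most $\sum_{j\le i}\lceil w_Tr^j\rceil\le4w_Tr^i$ steps have passed since $s_i$.

Consider a range in $\alpha_i$ that scored at least as high as $R$ at $s_i$. By Lemma 4.1 it is $(r+C\Lambda r)$-good, and hence $r^2$-good, at time $t$. Distinct relative vectors at $s_i$ give distinct count vectors at time $t$. By Corollary 4.3 there are at most $K$ of these, including that of $R$. So the vector of $R$ survives at every node of the path, from the bottom up. □

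### 6.3 The Lazy-Scan Algorithm

**Algorithm 1** Algorithm **Lazy-Scan**: one time step

```
Update samples and increments for the entering and leaving points.
Recompute the nodes that are due.
loop
  L = best score in the root list of level T (−∞ if it is empty)
  Among levels k < T with an open cell, choose one maximizing u_k.
  if there is no such level, or u_k < L − r then
    return the root list of level T
  Expand the champion σ_k, and update levels k and k + 1.
```

**THEOREM 6.4.** *Under the stream assumptions of Theorem 1.1, let $g$ be regular. With high probability, at each time $t=n,\dots,2n$, **Lazy-Scan** returns at most $K$ ranges whose count vectors include those of all $r$-good ranges. Its total running time is $\sqrt J\,n^{d/2+o(1)}$.*

PROOF. *Correctness.* Let $g^*$ be the current optimum, so $L\le g^*$. When the loop ends, Lemma 6.2 shows that no open cell contains an $r$-good range. Lemma 6.3 then applies to every such range.

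*Expanded cells are nearly optimal.* Consider an expansion at level $k$. If an optimal range lies in an open cell, then $u_k\ge g^*$, because $u_k$ was the largest bound. Otherwise $L=g^*$ by Lemma 6.3, and so $u_k\ge g^*-r$. In both cases, every range in the expanded cell is $3rw_k$-good.

*Number of nodes.* Level 0 has $O(1)$ nodes. For $k\ge1$, every node of depth $i<k$ in the level-$k$ tree contains a range that is $3r^2w_k$-good at some time. By Theorem 4.2, these ranges lie in $Jn^{o(1)}$ balls of radius $w_k^2n^{o(1)}$. By Lemma 5.2, the number of such nodes is at most
$$n^{o(1)}\sqrt J\,(n/w_i)^{d/2}\max(1,w_k^2/w_i)^{d/2}.\tag{6.2}$$
The bound also holds for $i=k$, since a cell has $n^{o(1)}$ children.

*Cost of a node.* An entering or leaving point visits the nodes whose samples contain it, and inspects their children. Creating a node requires a scan of its parent's stored points. Rule 1 recomputes a node $O(w_i/w_k)$ times. Recomputations under rule 2 are charged to the cell that caused them, and those under rule 3 to the sampled point.

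Since $w_i/w_k\le\min(w_i,w_i^2/w_k^2)$, the total cost of a node is bounded by (6.1). The roots cost $n^{1+o(1)}$ altogether.

*Total cost.* Multiply (6.1) by (6.2), and set aside the factor $n^{o(1)}\sqrt J$. If $w_i\ge w_k^2$, the product is $(n/w_i)^{d/2}w_i$. Otherwise it is $n^{d/2}(w_k/w_i)^{d-2}$. Both are at most $n^{d/2}$, because $d\ge2$ and $w_i\ge w_k>1$. There are only $O(T^2)$ pairs $(i,k)$. □

This proves Theorem 1.1 for linear discrepancies.

### 6.4 The Kulldorff Statistic

The function $D$ is not regular, because it is flat when $y\le y'$ and singular for very small or very large ranges. We take its signed square root and treat each scale separately.

Outside $[\eta/2,1-\eta/2]$, replace $\varphi$ by its fourth-order Taylor polynomial at the nearer endpoint. The result $\tilde\varphi$ is $C^4$ on $[0,1]$. It satisfies $\tilde\varphi''>0$, because the quadratic Taylor polynomials of $1/y$ and $1/(1-y)$ at these endpoints are positive.

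By Taylor's formula with integral remainder, the right side of (2.1) for $\tilde\varphi$ equals $\zeta^2$, where
$$\zeta=\sqrt{b(n-b)/n}\;(y-y')\sqrt{G(b/n,y,y')}.$$
Here $G$ is a fixed positive $C^2$ function on $[0,1]^3$. Moreover,
$$\frac{\partial\zeta}{\partial m}=\frac{\tilde\varphi'(y)-\tilde\varphi'(y')}{2\zeta}=\Theta\Bigl((b(n-b)/n)^{-1/2}\Bigr),$$
and this extends to $y=y'$ by continuity. Passing to the complement of a range changes the sign of $\zeta$.

Fix a piecewise polynomial $C^2$ function $\chi$ with values in $[0,1]$ that equals 1 on $[1/2,1]$ and vanishes outside $(1/4,3/2)$. For each $\lambda\in\{n/2,n/4,\dots\}$ with $\lambda\ge r$, define
$$g^+_\lambda=\chi(b/\lambda)\sqrt\lambda\,\zeta+(1-\chi(b/\lambda))(m-b),$$
$$g^-_\lambda=-\chi(b/\lambda)\sqrt\lambda\,\zeta-(1-\chi(b/\lambda))\,m .$$

Where $\chi(b/\lambda)\ne0$, we have $b=\Theta(\lambda)$ and $b\le3n/4$. There $\zeta/\sqrt\lambda$ is a $C^2$ function of $(m/\lambda,b/\lambda,M/n)$ with bounds independent of $\lambda$ and $n$, and $\sqrt\lambda\,\partial\zeta/\partial m=\Theta(1)$. So all these scores are regular with a common $\kappa$.

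PROOF OF THEOREM 1.1. Run **Lazy-Scan** on the given family with the scores $g_\lambda^+$ and $m-b$. Run it on the family of complements with the scores $g_\lambda^-$ and $m-b$. This is $O(\Lambda)$ runs. At each time, evaluate $D$ on all returned ranges, complementing those from the second group, and report the best.

Let $R^*$ be optimal, with value $D^*$. If $D^*=0$, any answer is correct. Otherwise, suppose first that $b_t(R^*)\le n/2$.

- If $b_t(R^*)\le r$, then $R^*$ is $r$-good for the nonpositive score $m-b$.
- Otherwise choose $\lambda$ with $\lambda/2\le b_t(R^*)\le\lambda$. By Lemma 2.2(3), $\varphi$ and $\tilde\varphi$ give the same value on every range with $\chi(b/\lambda)\ne0$. Hence every range has $g_\lambda^+\le\sqrt{\lambda D^*}$, and $R^*$ attains this bound.

In both cases, Theorem 6.4 returns a range with the count vector of $R^*$. If $b_t(R^*)>n/2$, apply the same argument to its complement, using $g^-_\lambda$. □

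## 7. A LOWER BOUND

For halfplanes under steady risk, the total time $n^{1+o(1)}$ is almost that of reading the input. In higher dimensions, a faster algorithm would improve the worst-case bound.

**THEOREM 7.1.** *Let $d\ge3$ and $0<\epsilon\le d/2-1$. Consider bichromatic discrepancy over halfspaces, with $\eta=1/4$ and risk independent of time. Suppose that for every such stream distribution an algorithm solves Problem 2.1 through time $2n$, with probability $2/3$, in total time $O(n^{d/2-\epsilon})$ including initialization. Then a maximum discrepancy halfspace for any $N$ red and blue points can be found with probability $3/5$ in time $N^{d-2\epsilon}\log^{O(1)}N$.*

PROOF. Generate each stream point by choosing one of the $N$ points uniformly. Make it a case with probability $3/4$ if the chosen point is red, and $1/4$ if it is blue. If a halfspace has red count minus blue count equal to $h$, its expected score on a window is $nh/(2N)$.

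There are $O(N^d)$ distinct ranges. By Hoeffding's inequality, with probability $0.99$ all their scores on the last window are within $C\sqrt{n\log N}$ of their means. Take $n=\lceil C'N^2\log N\rceil$, with $C'$ large enough that this error is below $n/(4N)$. Since $h$ is an integer, every maximizer on the last window then maximizes $h$. □

By the reduction in [16], such an algorithm would refute the randomized form of the affine degeneracy conjecture. That conjecture says that finding $d+1$ of $N$ points on a common hyperplane requires time $N^{d-o(1)}$.

## 8. REFERENCES

[1] D. Agarwal, A. McGregor, J. M. Phillips, S. Venkatasubramanian, and Z. Zhu. Spatial scan statistics: approximations and performance study. In *KDD*, 2006.

[2] B. Aronov, J. Matoušek, and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A*, 65:311–321, 1994.

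[3] J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 31:1–28, 1999.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35:855–881, 2006.

[5] M. de Berg. Computing half-plane and strip discrepancy of planar point sets. *Comput. Geom.*, 6:69–83, 1996.

[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[7] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.*, 7:2565–2583, 2006.

[8] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Disc. & Comp. Geom.*, 4:387–421, 1989.

[9] D. P. Dobkin, D. Eppstein, and D. P. Mitchell. Computing the discrepancy with applications to supersampling patterns. *ACM Trans. Graph.*, 15:354–376, 1996.

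[10] J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *NeurIPS*, 2018.

[11] M. Kulldorff. A spatial scan statistic. *Comm. in Stat.: Th. and Meth.*, 26:1481–1496, 1997.

[12] M. Kulldorff. Prospective time periodic geographical disease surveillance using a scan statistic. *J. Roy. Statist. Soc. A*, 164:61–72, 2001.

[13] M. Matheny and J. M. Phillips. Approximate maximum halfspace discrepancy. In *ISAAC*, 2021. arXiv:2106.13851.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[16] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

[17] D. B. Neill and A. W. Moore. Rapid detection of significant spatial clusters. In *KDD*, 2004.
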